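# Completing the Square in Linear Markov Environments: A Short Proof of the Regret Bound for Least-Squares Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al Makdah, Kosut, Sankar, and Zou studied a known linear system whose quadratic cost depends on an exogenous linear Markov process, and stated a regret bound for least-squares value iteration in this model. We give a short, self-contained proof of their inequality. Completing the square turns the regret into a sum of squared prediction errors, and one scalar supermartingale controls these errors. The same argument improves the dependence on the number of episodes from square-root to polylogarithmic. The original statement needs two corrections, which we justify by examples. It requires an excitation condition that is assumed only inside its proof, and its constants cannot be independent of the horizon and the feature dimension.

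## I. Introduction

A battery that serves an uncertain load has well-understood physics, but its cost is driven by a signal that it cannot influence. Al Makdah, Kosut, Sankar, and Zou [1] model such problems by coupling a Linear Quadratic Regulator (LQR) with a feature-based Markov process. They learn the controller by least-squares value iteration (LSVI) without exploration. Their main result [1, Theorem III.4] bounds the regret over $L$ episodes by a quantity of order $\sqrt L$, up to logarithms.

The argument in [1] follows the analysis of linear Markov decision processes (MDPs) in [2]. It splits the parameter error into several terms and unrolls a value recursion along the optimal trajectory. It then combines a self-normalized bound [3], a matrix Chernoff bound [4], and the Azuma–Hoeffding inequality.

We start from the control side. The excess cost of a policy is exactly a sum of squares, and neither the plant state nor the constant term of the value function appears in it. What remains is one regression estimate, which we obtain directly from the normal equations.

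### A. Related work

*a) Linear Quadratic Regulator:* Completing the square is classical [5]. Its use to reduce regret to state-free prediction errors appears in Foster and Simchowitz [6], and the underlying regret identity is also in Zhang, Li, and Li [7, Lemma 1]. Our Lemma III.1 is this idea applied to the value function found in [1]. Logarithmic regret for greedy least squares in episodic linear-quadratic problems with unknown dynamics was obtained in [8].

*b) Reinforcement learning with function approximation:* Analyzing least squares on adaptive data through an exponential supermartingale and a net is standard [9], [10]. We adapt this technique by including the projection factor of the algorithm among the variables of the net. That random covariates can replace exploration is known from contextual bandits [11]. Recent work on exogenous MDPs [12], [13] gives square-root regret for other algorithms and models. We know of no other proof of the theorem in [1].

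### B. Contributions

- We prove the regret inequality of [1] for the unmodified algorithm. The proof uses no lemma of [1] and none of the three concentration theorems above.
- We obtain an $\mathcal O(\log^3L)$ regret bound from the same estimate.
- We avoid three gaps in [1, Appendix E]. That argument bounds the estimated value instead of the value of the learned policy, treats data-dependent regression targets as fixed, and omits the projection step.
- We show that the theorem is false without excitation, and also false if its constants must be independent of the horizon and the feature dimension.

## II. Problem formulation

The plant and the environment evolve as
$$
x_{t+1}=Ax_t+Bu_t,\qquad s_{t+1}\sim\mathbb P_t(\cdot\,|\,s_t),\qquad 0\le t<T,
$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $s_t\in\mathcal S\subset\mathbb R^p$, and $(A,B)$ is known and controllable. Each episode draws a fresh initial state $x_0\sim\mathcal N(0,\Sigma_x)$, with $\Sigma_x\succ0$, and an independent fresh path of the environment. The next two assumptions are those of [1].

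**Assumption II.1. (*Linear Markov process*)** The kernel factors as $\mathbb P_t(\cdot|s)=\phi(s)^{\mathsf T}\mu_t(\cdot)$, with a known map $\phi:\mathcal S\to\mathbb R^d$ and an unknown vector $\mu_t$ of $d$ real-valued signed measures. Moreover, $\|\phi(s)\|\le1/\sqrt d$ and $\|s\|\le\delta_s$ on $\mathcal S$, and every $\mathbb E[\phi(s_t)\phi(s_t)^{\mathsf T}]$ is positive definite.

**Assumption II.2. (*Quadratic cost*)** The known stage cost
$$
c(x,s,u)=x^{\mathsf T}Wx+s^{\mathsf T}Ms+u^{\mathsf T}Ru+2x^{\mathsf T}Fs+2x^{\mathsf T}Du+2s^{\mathsf T}Hu
$$
is a positive semidefinite form, with $R\succ0$ and $(A,W^{1/2})$ observable.

Let $V_0^\pi(x,s)$ be the expectation of $\sum_{t=0}^Tc(x_t,s_t,u_t)$ under policy $\pi$, given $(x_0,s_0)=(x,s)$ and with $u_T=0$. Let $V_0^*$ be its minimum over policies. If $\pi^\ell$ is the policy used in episode $\ell$, the regret is
$$
\mathcal R(L)=\sum_{\ell=1}^L\Delta_\ell,\qquad \Delta_\ell=V_0^{\pi^\ell}(x_0^\ell,s_0^\ell)-V_0^*(x_0^\ell,s_0^\ell).
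$$

The Riccati recursion starts from $G_T=W$ and reads
$$
\begin{aligned}
S_t&=R+B^{\mathsf T}G_{t+1}B, & K_t&=-S_t^{-1}(B^{\mathsf T}G_{t+1}A+D^{\mathsf T}),\\
G_t&=W+A^{\mathsf T}G_{t+1}A-K_t^{\mathsf T}S_tK_t, & A_t&=A+BK_t .
\end{aligned}
$$
Since $x^{\mathsf T}G_tx$ is the optimal cost-to-go when $s\equiv0$, we have $G_t\succeq0$ and $S_t\succeq R$. Controllability bounds $G_t$, and hence $K_t$, uniformly in $t$ and $T$. Fix $\alpha\ge1$ and $\rho\in(0,1)$ such that
$$
\|A_{k-1}\cdots A_t\|\le\alpha\rho^{k-t},\qquad 0\le t<k\le T. \tag{1}
$$

**Remark 1. (*On $\alpha$ and $\rho$*)** Such constants exist for every given horizon, and our results hold for any valid choice. The constants of [1] depend on $\alpha$ and $\rho$ as well. There they are taken independent of $T$ by quoting the exponential stability of the LQR closed loop from [14, Lemma B.1].

*Notation.* Let $\delta_\mu$ bound the total variation of each component of each $\mu_t$. The proofs in [1] implicitly take $\delta_\mu=1$. The letter $C$ denotes positive constants that depend only on $A$, $B$, the cost, $\Sigma_x$, $\delta_s$, $\delta_\mu$, $\alpha$, and $\rho$, and $X\lesssim Y$ means $X\le CY$. We write $\|w\|_S^2=w^{\mathsf T}Sw$ and $\|f\|_\infty=\sup_{s}\|f(s)\|$. The $\sigma$-field of the first $\ell$ episodes is $\mathcal F_\ell$.

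## III. Main results

The proof has four steps. First, we express the regret through prediction errors. Second, we bound these errors by one-step regression errors. Third, we bound the state and check excitation. Finally, we estimate the regression errors and obtain the regret bound.

### A. Value function and cost difference

Parameters are matrices $\Theta\in\mathbb R^{(n+1)\times d}$, with the Frobenius norm and inner product. We split
$$
\Theta\phi(s)=\begin{bmatrix}a(s)\\ b(s)\end{bmatrix},\qquad a(s)\in\mathbb R^n,\quad b(s)\in\mathbb R,
$$
and let $a$ and $b$ inherit the indices of $\Theta$. For $t<T$, define
$$
\begin{aligned}
\pi_t(x,s;\Theta)&=K_tx-S_t^{-1}\big(H^{\mathsf T}s+B^{\mathsf T}a(s)\big),\\
h_t(s;\Theta)&=A_t^{\mathsf T}a(s)+(F+K_t^{\mathsf T}H^{\mathsf T})s,\\
q_t(s;\Theta)&=b(s)+s^{\mathsf T}Ms-\|H^{\mathsf T}s+B^{\mathsf T}a(s)\|^2_{S_t^{-1}}.
\end{aligned} \tag{2}
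$$
Set $h_T=Fs$, $q_T=s^{\mathsf T}Ms$, and $v_t=[h_t;q_t]$. The Bellman backup $\mathcal T_t\Theta=\int v_{t+1}(s';\Theta)\,\mu_t(ds')^{\mathsf T}$ satisfies
$$
(\mathcal T_t\Theta)\phi(s)=\mathbb E[v_{t+1}(s_{t+1};\Theta)\,|\,s_t=s],\qquad
\|\mathcal T_t\Theta\|\le\delta_\mu\sqrt d\,\|v_{t+1}(\cdot\,;\Theta)\|_\infty. \tag{3}
$$
The true parameters are $\Theta_t^*=\mathcal T_t\Theta_{t+1}^*$. Parameters with index $T$ play no role and are set to zero.

**Lemma III.1. (*Cost difference*)** The policy $u_t=\pi_t(x_t,s_t;\Theta_t^*)$ is optimal. For any $\Theta_0,\dots,\Theta_{T-1}$, the policy $\pi$ given by $u_t=\pi_t(x_t,s_t;\Theta_t)$ satisfies
$$
V_0^\pi(x,s)-V_0^*(x,s)=\sum_{t<T}\mathbb E\Big[\|B^{\mathsf T}(a_t-a_t^*)(s_t)\|^2_{S_t^{-1}}\,\Big|\,s_0=s\Big]\lesssim\sum_{t<T}\|a_t-a_t^*\|_\infty^2 .
$$

Appendix A contains the proof.

### B. Least-squares value iteration and error propagation

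Let $y_t^i=[2x_{t+1}^i;1]$ and $\psi_t^i=y_t^i\,\phi(s_t^i)^{\mathsf T}$. Fix $\lambda>0$ and a radius $R_\theta$. In episode $\ell$, LSVI computes, for $t=T-1,\dots,0$,
$$
\begin{aligned}
\widetilde\Theta_t^\ell&=\arg\min_\Theta\ \sum_{i<\ell}\Big(\langle\psi_t^i,\Theta\rangle-(y_t^i)^{\mathsf T}v_{t+1}(s_{t+1}^i;\Theta_{t+1}^\ell)\Big)^2+\lambda\|\Theta\|^2,\\
\Theta_t^\ell&=\kappa_t^\ell\,\widetilde\Theta_t^\ell,\qquad \kappa_t^\ell=\min\{1,R_\theta/\|\widetilde\Theta_t^\ell\|\}.
\end{aligned} \tag{4}
$$
It then plays $u_t^\ell=\pi_t(x_t^\ell,s_t^\ell;\Theta_t^\ell)$. This is [1, Algorithm 1]: stacking the columns of $\Theta_t^\ell$ and $\psi_t^\ell$ gives the vectors called $\theta_{t+1}^\ell$ and $Y(x_t^\ell,u_t^\ell)^{\mathsf T}\phi(s_t^\ell)$ there.

Write $r=R_\theta/\sqrt d$ and $\mathcal B=\{\Theta:\|\Theta\|\le R_\theta\}$. We measure the one-step error against a backup scaled by the same projection factor:
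$$
z_t^\ell=\Theta_t^\ell-\kappa_t^\ell\,\mathcal T_t\Theta_{t+1}^\ell. \tag{5}
$$

**Lemma III.2. (*Error propagation*)** There is a constant $c_\theta$, with $1\le c_\theta\lesssim1$, such that the following holds when $R_\theta\ge c_\theta T\sqrt d$. Every $\Theta_t^*$ lies in $\mathcal B$, and in every episode
$$
\sum_{t<T}\|a_t^\ell-a_t^*\|_\infty^2\lesssim\frac1d\sum_{t<T}\|z_t^\ell\|^2 .
$$

The proof is deterministic and is given in Appendix B.

**Remark 2. (*The projection radius*)** As in [1, Remark 3], the radius is an a priori bound on the true parameters. Such a bound must grow linearly in $T$, by Proposition IV.1(i). This factor is missing from [1, Appendix C], where a sum over time is dropped. Appendix B also covers every smaller radius for which $\mathcal B$ contains the true parameters. Lemma III.2 and Theorem III.6 then hold with constants that also depend on $T$ and $r$.

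### C. Input-to-state stability and excitation

Gaussian initial states are unbounded, so a bound on the regressors is an event. Fix $\delta_x\ge1$, let $J_\ell$ be the indicator of $\{\|x_0^\ell\|\le\delta_x\}$, and let $\mathcal E=\{J_1=\dots=J_L=1\}$. Following [1, Appendix E], put
$$
\bar x=\alpha\delta_x+\frac{\alpha\|B\|\|R^{-1}\|}{1-\rho}\big(\|H\|\delta_s+\|B\|r\big),\qquad
\delta_\psi=\sqrt{\frac{4\bar x^2+1}{d}} .
$$
Since $B\ne0$, we have
$$
r\lesssim\bar x\le\delta_\psi\sqrt d. \tag{6}
$$

**Assumption III.3. (*Excitation*)** There is $\gamma_0>0$ such that $\mathbb E[\langle\psi_t^\ell,\Theta\rangle^2\,|\,\mathcal F_{\ell-1}]\ge\gamma_0\|\Theta\|^2$ for all $t<T$, $\ell$, and $\Theta$.

This eigenvalue bound is the constant called $\gamma$ in [1, Appendix E]. It is obtained there by assuming that the closed-loop matrices are nonsingular, and part (iii) below covers that case.

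**Lemma III.4. (*State bound and excitation*)**

(i) If $J_\ell=1$, then $\|x_t^\ell\|\le\bar x$ and $\|\psi_t^\ell\|\le\delta_\psi$ for all $t$.

(ii) Under Assumption III.3, $\mathbb E[J_\ell\langle\psi_t^\ell,\Theta\rangle^2\,|\,\mathcal F_{\ell-1}]\ge\gamma_1\|\Theta\|^2$ for all $\Theta$, where $\gamma_1=\gamma_0/C$. In particular, $\gamma_1\le\delta_\psi^2$.

(iii) If $A_0,\dots,A_{T-1}$ are nonsingular, then Assumption III.3 holds with $\gamma_0$ independent of $L$ and $\lambda$.

We prove this in Appendix C.

### D. Regret analysis

Let $\delta\in(0,1/3]$ and $\beta=\log(1+L\delta_\psi^2/\lambda)$. The inequality stated in [1, Theorem III.4], with probability at least $1-3\delta$ and for suitable constants $\sigma,\gamma,\delta_v$, is
$$
\begin{aligned}
\mathcal R(L)\le{}&\sigma\sqrt{2TL\log(1/\delta)}\\
&+\delta_\psi T\Big(\frac1{\sqrt\lambda}+\frac{4\sqrt L}{\sqrt\gamma}\Big)\Big(\sigma\sqrt{2dn\beta+2\log(1/\delta)}+(R_\theta+2\delta_v)\sqrt\lambda\Big).
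\end{aligned} \tag{7}
$$
We take
$$
\sigma=\delta_\psi R_\theta,\qquad \chi=\sigma\sqrt{2dn\beta+2\log(1/\delta)}+R_\theta\sqrt\lambda .
$$

**Lemma III.5. (*Regression error*)** Suppose that Assumptions II.1, II.2, and III.3 hold and $r\ge1$. Then, on $\mathcal E$ and outside an event of probability at most $2\delta$,
$$
\sum_{t<T}\|z_t^\ell\|^2\lesssim\frac{T\chi^2}{\gamma_0\,\ell}\qquad\text{for all }\ell\le L\text{ with }\gamma_1(\ell-1)\ge\lambda .
$$

**Theorem III.6. (*Regret bound*)** Suppose that Assumptions II.1, II.2, and III.3 hold and $R_\theta\ge c_\theta T\sqrt d$. There is a constant $C$ such that, with $\gamma=\gamma_0/C$, on $\mathcal E$ and outside an event of probability at most $2\delta$,
$$
\mathcal R(L)\le\min\Big\{\frac{4\delta_\psi T\sqrt L}{\sqrt\gamma}\,\chi,\ \ \frac{T\chi^2(1+\log L)}{d\,\gamma}\Big\}. \tag{8}
$$
In particular, if $\delta_x^2=1+2\,\mathrm{tr}(\Sigma_x)\log(2nL/\delta)$, then (7) holds for every $\delta_v\ge0$ with probability at least $1-3\delta$.

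Both results are proved in Appendix D. We add four observations.

First, the constants agree with those constructed in the proof of [1], up to factors $C$. There too, $\delta_\psi$ comes from the state bound, $\sigma$ is of order $\bar xr$, and $\gamma$ is the excitation level. The explicit factor $T$ is retained, with no extra $\log T$.

Second, $\delta_\psi$ and $\sigma$ depend on $L$ only through $\delta_x$. In [1] they depend in the same way on $\max_{\ell\le L}\|x_0^\ell\|$.

Third, with the stated $\delta_x$ and all other parameters fixed, the second bound in (8) is $\mathcal O(\log^3L)$.

Fourth, [1] also asserts that the constants in (7) are independent of $T$ and do not scale with $d$. We do not prove this assertion, because it is false, as the next section shows.

## IV. Examples

Take $n=m=p=1$, $B=\Sigma_x=\lambda=1$, $A\in\{0,1/2\}$, and $c(x,s,u)=(x-s)^2+u^2$. Then $S_t\ge2$, $S_{T-1}=2$, and $A_t=A/S_t\in[0,1/4]$. All examples below satisfy Assumptions II.1 and II.2 with $\delta_s,\delta_\mu\le2$. Those with $A=1/2$ also satisfy Assumption III.3, by Lemma III.4(iii).

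**Proposition IV.1. (*Necessity of the corrections*)**

(i) Let $d=1$, $\phi\equiv1$, and $s_t\equiv1$. Then $\|\Theta_0^*\|\ge\lfloor T/2\rfloor/9$. If $A=0$, then $\mathcal R(L)=TL/2$.

(ii) Let $A=1/2$, $d=1$, $\phi\equiv1$, $s_t=0$ for $t<T$, and $s_T=1/8$. Let $L=\lfloor2^T/T\rfloor$. For any radius, $\mathcal R(L)\ge L/512$ with probability tending to one as $T\to\infty$.

(iii) Let $A=1/2$ and $T=1$. There are environments, one for each $d$, such that $\liminf_{d\to\infty}\mathcal R(L)\ge L/2$ for any fixed $L$, $r$, and $x_0^1,\dots,x_0^L$.

The verification is in Appendix E and is not needed for Theorem III.6. Part (i) shows that Assumptions II.1 and II.2 alone allow linear regret. Part (ii) shows that $\gamma$ in (7) must be exponentially small in $T$ if the other constants and the radius are polynomial in $T$. Part (iii) rules out constants that are independent of $d$: with such constants, the limit of the right side of (7) as $d\to\infty$ is $\widetilde{\mathcal O}(\sqrt L)$.

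## V. Conclusion

We derived the regret inequality of [1] from a completed square, a stable linear recursion, and a scalar supermartingale. Because the excess cost is quadratic in the prediction error, the argument also gives polylogarithmic regret. The examples show that the algorithm relies on excitation, which a stable noiseless plant can lose exponentially fast. Regressing the vector $h_{t+1}$ directly on $\phi(s_t)$ may remove this dependence.

## Appendix A. Proof of Lemma III.1

Define $V_t(x,s)=x^{\mathsf T}G_tx+2x^{\mathsf T}h_t(s;\Theta_t^*)+q_t(s;\Theta_t^*)$, so that $V_T(x,s)=c(x,s,0)$. Let $x^+=Ax+Bu$ and $u^*=\pi_t(x,s;\Theta_t^*)$. By (3),
$$
\mathbb E[V_{t+1}(x^+,s_{t+1})\,|\,s_t=s]=(x^+)^{\mathsf T}G_{t+1}x^++2a_t^*(s)^{\mathsf T}x^++b_t^*(s).
$$
Add $c(x,s,u)$. The terms that contain $u$ sum to $\|u-u^*\|_{S_t}^2-\|u^*\|_{S_t}^2$. The other terms sum to
$$
x^{\mathsf T}(W+A^{\mathsf T}G_{t+1}A)x+2x^{\mathsf T}\big(Fs+A^{\mathsf T}a_t^*(s)\big)+s^{\mathsf T}Ms+b_t^*(s),
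$$
which equals $V_t(x,s)+\|u^*\|^2_{S_t}$ by (2). Hence
$$
c(x,s,u)+\mathbb E[V_{t+1}(x^+,s_{t+1})\,|\,s_t=s]=V_t(x,s)+\|u-u^*\|_{S_t}^2. \tag{9}
$$
Thus $V_t$ solves the Bellman equation, with minimizer $u^*$. Under $\pi$ we have $u_t-u^*=-S_t^{-1}B^{\mathsf T}(a_t-a_t^*)(s_t)$. Summing the expectation of (9) along the trajectory of $\pi$ gives the identity, and $S_t\succeq R$ gives the inequality. $\square$

## Appendix B. Proof of Lemma III.2

Drop the index $\ell$, evaluate $v_t=[h_t;q_t]$ at $\Theta_t$, and put $\varepsilon_t=\|z_t\|/\sqrt d$ and $E=\sum_t\varepsilon_t^2$. By (3) and (5),
$$
\begin{bmatrix}a_t(s)\\ b_t(s)\end{bmatrix}=\kappa_t\,\mathbb E[v_{t+1}(s_{t+1})\,|\,s_t=s]+z_t\phi(s),\qquad\|z_t\phi\|_\infty\le\varepsilon_t. \tag{10}
$$

Consider any recursion of the form
$$
f_t(s)=\kappa_tA_{t+1}^{\mathsf T}\,\mathbb E[f_{t+1}(s_{t+1})\,|\,s_t=s]+\eta_t(s),\qquad f_{T-1}=\eta_{T-1}.
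$$
Unrolling it and using (1) gives $\|f_t\|_\infty\le\alpha\sum_{k\ge t}\rho^{k-t}\|\eta_k\|_\infty$. By Cauchy–Schwarz,
$$
\sum_t\|f_t\|_\infty^2\le\frac{\alpha^2}{(1-\rho)^2}\sum_t\|\eta_t\|_\infty^2. \tag{11}
$$
By (2) and (10), $a_t$ obeys such a recursion with $\|\eta_t\|_\infty\le C+\varepsilon_t$. The true parameters are the special case $\kappa_t=1$, $z_t=0$. Therefore
$$
\sum_t\|a_t\|_\infty^2\lesssim T+E,\qquad\sum_t\|a_t^*\|_\infty^2\lesssim T. \tag{12}
$$
If $E\ge T$, the claimed inequality follows from (12).

Suppose that $E<T$, so that $\sum_t\varepsilon_t\le T$. We show that the projection is inactive. By (2) and (10),
$$
\|q_t\|_\infty\le\|q_{t+1}\|_\infty+\varepsilon_t+C(1+\|a_t\|_\infty^2),\qquad\|h_t\|_\infty\lesssim1+\|a_t\|_\infty .
$$
Together with (12), this yields $\|v_t\|_\infty\lesssim T$ for all $t$. Then (3) and (5) give
$$
\|\Theta_t\|\le\sqrt d\,\big(\delta_\mu\|v_{t+1}\|_\infty+\varepsilon_t\big)<c_\theta T\sqrt d
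$$
for a suitable constant $c_\theta\ge1$, which does not involve $R_\theta$. The special case above shows that $\Theta_t^*\in\mathcal B$.

Since $\kappa_t<1$ would force $\|\Theta_t\|=R_\theta$, every $\kappa_t$ equals one. Hence $f_t=a_t-a_t^*$ obeys the recursion with $\|\eta_t\|_\infty\le\varepsilon_t$, and (11) completes the proof. $\square$

*Smaller radii (Remark 2).* Assume only that every $\Theta_t^*$ lies in $\mathcal B$, and let $e_t=\|\mathcal T_t\Theta_{t+1}-\Theta_t^*\|+\|z_t\|$. If $\kappa_t<1$, then $R_\theta=\|\Theta_t\|\le\kappa_tR_\theta+e_t$. In all cases, therefore,
$$
\|\Theta_t-\Theta_t^*\|\le e_t+(1-\kappa_t)R_\theta\le2e_t .
$$
By (2), $\mathcal T_t$ is $C(1+r)$-Lipschitz on $\mathcal B$, so $e_t\le C(1+r)\|\Theta_{t+1}-\Theta_{t+1}^*\|+\|z_t\|$. Backward induction gives the inequality of Lemma III.2 with a constant depending on $T$ and $r$. Appendix D then applies unchanged, since it uses $r\ge1$ only to absorb constants into $r$.

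## Appendix C. Proof of Lemma III.4

Drop the index $\ell$. The closed loop is $x_{t+1}=A_tx_t-BS_t^{-1}(H^{\mathsf T}s_t+B^{\mathsf T}a_t(s_t))$, with $\|a_t\|_\infty\le r$. By (1),
$$
x_{t+1}=\varphi x_0+\zeta,\qquad\varphi=A_t\cdots A_0,\qquad\|\zeta\|\le\bar x-\alpha\delta_x,
$$
where $\zeta$ depends only on past episodes and on the environment path. This proves (i).

Condition on past episodes and on the environment path, and write $[a;b]=\Theta\phi(s_t)$. Since $\mathbb E[Jx_0]=0$, the conditional mean of $J\langle\psi_t,\Theta\rangle^2$ is
$$
4a^{\mathsf T}\varphi\,\mathbb E[Jx_0x_0^{\mathsf T}]\,\varphi^{\mathsf T}a+\mathbb E[J]\,(2a^{\mathsf T}\zeta+b)^2. \tag{13}
$$
The same formula holds with $J$ replaced by $1$. Because $\delta_x\ge1$, we have $\mathbb E[Jx_0x_0^{\mathsf T}]\succeq\Sigma_x/C$ and $\mathbb E[J]\ge1/C$. Comparing the two formulas proves the inequality in (ii). Part (i) then gives $\gamma_1\le\delta_\psi^2$.

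If $\varphi$ is nonsingular, then (13) with $J$ replaced by $1$ is a positive definite form in $(a,b)$ for each $\zeta$. By compactness, it is at least $\nu\|\Theta\phi(s_t)\|^2$ for some $\nu>0$, uniformly over $t<T$ and $\|\zeta\|\le\bar x-\alpha\delta_x$. Averaging over the environment proves (iii), with $\gamma_0=\nu\min_t\lambda_{\min}(\mathbb E[\phi(s_t)\phi(s_t)^{\mathsf T}])$. $\square$

## Appendix D. Proofs of Lemma III.5 and Theorem III.6

We use two textbook facts.

- *Ville's inequality:* a nonnegative supermartingale that starts at $1$ ever exceeds $e^u$ with probability at most $e^{-u}$.
- *Volume bound:* any subset of the unit ball of an $N$-dimensional normed space contains a $\tau$-net with at most $(1+2/\tau)^N$ points.

*Proof of Lemma III.5.* Fix $t$. Let $\omega=(\Theta,\Theta',\kappa)$ range over $\Omega=\mathcal B\times\mathcal B\times[0,1]$. This set lies in the unit ball of the norm $\max\{\|\Theta\|/R_\theta,\|\Theta'\|/R_\theta,|\kappa|\}$, in dimension $N=2d(n+1)+1\le5dn$. Define
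$$
\begin{aligned}
z(\omega)&=\Theta-\kappa\,\mathcal T_t\Theta',\\
g_i(\omega)&=J_i\,(y_t^i)^{\mathsf T}\big(\Theta\phi(s_t^i)-\kappa\,v_{t+1}(s_{t+1}^i;\Theta')\big),\\
\bar g_i(\omega)&=J_i\,\langle\psi_t^i,z(\omega)\rangle .
\end{aligned}
$$
The state $x_{t+1}^i$ is determined before $s_{t+1}^i$ is drawn. By (3), $\bar g_i$ is therefore the conditional mean of $g_i$ given the history up to time $t$ of episode $i$.

By (2), both the size and the Lipschitz constant on $\Omega$ are $\lesssim r$ for $\Theta\phi$ and $h_{t+1}$, and $\lesssim r^2$ for $q_{t+1}$. By Lemma III.4(i) and (6), they are $\lesssim\bar xr+r^2\lesssim\sigma$ for $g_i$. Thus, for some $\sigma_1=C\sigma$, both $g_i$ and its conditional mean $\bar g_i$ are bounded by $\sigma_1$ and are $\sigma_1$-Lipschitz.

*Step 1: The supermartingale.* Let $X_i=\bar g_ig_i$ and $\bar X_i=\mathbb E[X_i|\mathcal F_{i-1}]$. The latter is an integral over the fresh randomness of episode $i$, so it is defined for all $\omega$ at once. By Lemma III.4(ii),
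$$
\bar X_i=\mathbb E[\bar g_i^2\,|\,\mathcal F_{i-1}]\ge\gamma_1\|z(\omega)\|^2. \tag{14}
$$
Also, $|X_i|\le\sigma_1^2$ and $\mathbb E[X_i^2|\mathcal F_{i-1}]\le\sigma_1^2\bar X_i$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$
\mathbb E\big[e^{-X_i/(2\sigma_1^2)}\,\big|\,\mathcal F_{i-1}\big]\le1-\frac{\bar X_i}{4\sigma_1^2}\le e^{-\bar X_i/(4\sigma_1^2)} .
$$
Hence, for each fixed $\omega$, $e^{U_k(\omega)}$ is a supermartingale starting at $1$, where
$$
U_k(\omega)=\frac1{4\sigma_1^2}\sum_{i\le k}(\bar X_i-2X_i).
$$

*Step 2: The net.* Take a $\tau$-net of $\Omega$ with $\tau=2\lambda/(L\delta_\psi^2)$ and at most $e^{N\beta}$ points. Let $Z_t$ be the positive part of the maximum of $U_k(\omega)-N\beta$ over $k\le L$ and over the net. Each $X_i$ and $\bar X_i$ is $2\sigma_1^2$-Lipschitz, so $U_k$ is $2L$-Lipschitz. Therefore
$$
U_k(\omega)\le N\beta+Z_t+4\lambda/\delta_\psi^2\qquad\text{for all }k\le L,\ \omega\in\Omega. \tag{15}
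$$
Ville's inequality and a union bound give $\Pr(Z_t>u)\le e^{-u}$, so $\mathbb Ee^{Z_t/2}\le2$. By convexity, the average $\bar Z=\frac1T\sum_tZ_t$ also satisfies $\mathbb Ee^{\bar Z/2}\le2$. By Markov's inequality, outside an event of probability at most $2\delta$,
$$
\bar Z\le2\log(1/\delta). \tag{16}
$$

*Step 3: The normal equations.* Work on $\mathcal E$ and take $\omega=(\Theta_t^\ell,\Theta_{t+1}^\ell,\kappa_t^\ell)$, so that $z(\omega)=z_t^\ell$. The normal equations of (4), multiplied by $\kappa_t^\ell$, read
$$
\sum_{i<\ell}g_i(\omega)\,\psi_t^i=-\lambda\Theta_t^\ell .
$$
Pairing them with $z_t^\ell$ gives $\sum_{i<\ell}X_i\le\lambda R_\theta\|z_t^\ell\|$. By (14) and (15),
$$
\gamma_1(\ell-1)\|z_t^\ell\|^2\le2\lambda R_\theta\|z_t^\ell\|+4\sigma_1^2\big(N\beta+Z_t+4\lambda/\delta_\psi^2\big).
$$
The first term on the right is at most $\frac\lambda2\|z_t^\ell\|^2+2\lambda R_\theta^2$, and $\sigma_1/\delta_\psi\lesssim R_\theta$. If $\gamma_1(\ell-1)\ge\lambda$, then $\ell\le2(\ell-1)$, and rearranging gives
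$$
\gamma_0\,\ell\,\|z_t^\ell\|^2\lesssim\sigma^2(dn\beta+Z_t)+\lambda R_\theta^2 .
$$
Summing over $t$ and using (16) proves the lemma. $\square$

*Proof of Theorem III.6.* Since $r\ge c_\theta T\ge1$, Lemma III.5 applies. On its event, we claim that for every $\ell\le L$,
$$
\Delta_\ell\lesssim T\min\Big\{r^2,\ \frac{\chi^2}{d\,\gamma_0\,\ell}\Big\}. \tag{17}
$$
The first bound follows from Lemma III.1, because $\Theta_t^\ell$ and $\Theta_t^*$ lie in $\mathcal B$. If $\gamma_1(\ell-1)\ge\lambda$, the second follows by chaining Lemmas III.1, III.2, and III.5. Otherwise $\gamma_1\ell R_\theta^2\le(\lambda+\delta_\psi^2)R_\theta^2\le\chi^2$, and the second bound follows from the first.

Summing the second bound in (17) over $\ell$ gives the logarithmic bound in (8). The geometric mean of the two bounds, together with (6), gives $\Delta_\ell\lesssim\delta_\psi T\chi/\sqrt{\gamma_0\ell}$. Since $\sum_{\ell\le L}\ell^{-1/2}\le2\sqrt L$, this yields the square-root bound in (8), which is at most the right side of (7).

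Finally, for the stated $\delta_x$, a Gaussian tail bound on each of the $nL$ initial coordinates gives $\Pr(\mathcal E^c)\le\delta$. $\square$

## Appendix E. Proof of Proposition IV.1

(i) We have $A(x_t-1)+u_t-(x_{t+1}-1)=1-A$. By Cauchy–Schwarz, any two consecutive stage costs sum to at least $(1-A)^2/(A^2+2)\ge1/9$. The entry $b_0^*$ is the optimal cost of stages $1,\dots,T$ from $x_1=0$, so $b_0^*\ge\lfloor T/2\rfloor/9$.

If $A=0$, then $x_{t+1}^\ell=-a_t^\ell/2$. By induction on $\ell$, every regressor equals $[0;1]$ and every $a_t^\ell$ is zero. Since $a_t^*=-1$ and $S_t=2$, Lemma III.1 gives $\Delta_\ell=T/2$.

(ii) Here $v_T=[-1/8;\,1/64]$ and $v_t=[A_ta_t;\,b_t-a_t^2/S_t]$ for $t<T$. The targets are noiseless, so $\widetilde\Theta_t^\ell=(I-\Lambda^{-1})v_{t+1}$, where
$$
\Lambda=\begin{bmatrix}1+m_2&m_1\\ m_1&\ell\end{bmatrix}\succeq I,\qquad m_j=\sum_{i<\ell}(2x_{t+1}^i)^j .
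$$
Thus $\|\Theta_t^\ell\|\le\|v_{t+1}\|$. If $\|\Theta_t^\ell\|\le1/4$, then
$$
\|v_t\|^2\le b_t^2+a_t^2\big(\tfrac1{16}+\tfrac14+\tfrac1{64}\big)\le\|\Theta_t^\ell\|^2 .
$$
Backward induction therefore gives $\|v_t\|\le1/4$ for all $t$. The first entry of $\widetilde\Theta_t^\ell$ is $(1-\ell/\det\Lambda)h_{t+1}+(m_1/\det\Lambda)q_{t+1}$, and $\ell\le\det\Lambda\le\ell(1+m_2)$. Hence
$$
|a_t^\ell|\le\min\{1,m_2\}\,|h_{t+1}|+\tfrac12\max_{i<\ell}|x_{t+1}^i|. \tag{18}
$$

Let $\xi_t=T2^{-t}$, so that $L\xi_T\le1$. With probability at least $1-2Le^{-T^2/2}$, which tends to one, all initial states satisfy $|x_0^\ell|\le\xi_0$. On this event, suppose that $|x_t^i|\le\xi_t$ for all $t$ and all $i<\ell$. Then (18) gives
$$
|a_{T-1}^\ell|\le\tfrac12L\xi_T^2+\tfrac12\xi_T\le\xi_T,
$$
and, going backward, $|a_t^\ell|\le\frac14|a_{t+1}^\ell|+\frac12\xi_{t+1}\le\xi_{t+1}$. Going forward, $|x_{t+1}^\ell|\le\frac14\xi_t+\frac12\xi_{t+1}=\xi_{t+1}$, which closes the induction on $\ell$.

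So $|a_{T-1}^\ell|\le1/L$ in every episode, while $a_{T-1}^*=-1/8$. For $L\ge16$, Lemma III.1 gives $\Delta_\ell\ge1/512$.

(iii) Let $s_0$ and $s_1$ be independent and uniform on $d$ distinct points of $[1,2]$. Give the $j$th point the feature vector $(e_j+\mathbf 1/\sqrt d)/(2\sqrt d)$, where $e_j$ is the $j$th unit vector. These vectors are linearly independent, have norm at most $1/\sqrt d$, and share a coordinate sum that is at least $1/2$. Assumption II.1 holds with each signed measure equal to the uniform law divided by this sum.

For fixed $L$, $r$, and initial plant states, the vectors $y_0^i$ are bounded uniformly in $d$. Therefore
$$
\|\Theta_0^\ell\|\le\sum_{i<\ell}\|\psi_0^i\|\,\big|(y_0^i)^{\mathsf T}v_1(s_1^i)\big|=\mathcal O(d^{-1/2}).
$$
Thus $\|a_0^\ell\|_\infty\to0$, while $a_0^*=-\mathbb E[s_1]\le-1$. Lemma III.1 gives $\liminf_{d\to\infty}\Delta_\ell\ge1/2$. $\square$
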